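# The Price of D-Optimality in Main Effect Estimation: An Exact High-Dimensional Frontier for Hypercube Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A2D2E (Chang and Chang, 2025) estimates the main effects of a black-box model from a D-optimal design in a small hypercube around each observation. It is intended for correlated features and for models that need not be differentiable. We determine how far it can be improved when both difficulties occur together. We consider all slope estimators that are linear in the evaluations, are unbiased for affine models, and use the same, possibly random, hypercube design at every observation. The *spurious slope* of such a design is the largest total trend that its main effect curves report when the features lie on a line and the model is 1-Lipschitz and constant in the direction of that line. With $p$ features, the spurious slope of A2D2E has order $p^{1/4}$, although a true trend cannot exceed 1. No D-optimal design achieves a smaller order. For each D-efficiency $\eta<1$, we find in closed form the limit of the least spurious slope as $p\to\infty$. The limit is zero exactly when $\eta\le 1/\pi^2$, and it is asymptotic to $\pi/(4\sqrt{1-\eta})$ as $\eta\to1$. Explicit product designs have spurious slope at most this limit in every dimension.

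## 1 Introduction

Accumulated local effects (ALE) [1] describe the influence of a feature by integrating the conditional mean of a partial derivative. Chang and Chang [4] observed that estimating this derivative from model evaluations is a design problem. Their estimator, A2D2E, fits a linear model on the $2^p$ vertices of a hypercube of side $\delta$ around each observation. The design is D-optimal, and the estimator can be computed for non-differentiable models. The proof that it has the same target as ALE, however, assumes a fixed $C^2$ function.

A simple test shows what can go wrong when only the gradient is bounded. Suppose that the features are perfectly correlated, so that the data lie on a line. By the chain rule, the ALE curves of a smooth model add up to the model along that line. An estimator should therefore report no total trend when the model has none. A2D2E can fail this test by an arbitrarily large amount. We ask how much efficiency a design must give up to pass it, either exactly or within a prescribed error.

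**Main contributions.** Sec. 2.1 defines a class of local designs, with arbitrary points in the hypercube and arbitrary linear weights. For this class and for 1-Lipschitz models, we prove three results.

1. As $\delta\to0$, the worst error in the test above is given by one number, the spurious slope of the design (Theorem 1).
2. Every D-optimal design has spurious slope at least $(0.68-o(1))p^{1/4}$, and A2D2E attains this order. One ReLU network exhibits the failure of A2D2E at every $\delta$, even when the features have a joint density, provided their scatter about the line is at most $\delta/10$ (Theorem 2).
3. Our main result gives the exact trade-off between D-efficiency and spurious slope as $p\to\infty$ (Theorem 3). The designs of Sec. 2.2 attain it. In particular, removing the spurious slope asymptotically costs a factor of exactly $\pi^2$ in noise variance (Corollary 1).

### 1.1 Related to Previous Works

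DALE [7] replaces the finite differences of ALE with exact gradients. Heiß et al. [9] decompose the error of ALE estimates into bias and variance terms. Neither work optimizes over evaluation points, and [4] optimizes them for variance alone.

The closest results concern gradient estimation. Weighting evaluations by the score of a density estimates the gradient of a smoothed model [17], and the density $\cos^2(\pi u/2)$ has the least Fisher information on $[-1,1]$, namely $\pi^2$ [10]. The zero-bias design below combines these two known facts. Khan and Yuan [12] showed that centred coordinate differences need not give a subgradient in three variables. To our knowledge, the lower bound over all designs, the frontier, and the designs on its positive part are new. Appendix A discusses further connections.

## 2 Proposed Method

**Notations.** We write $|\cdot|$ for the Euclidean norm, to which all Lipschitz constants refer, and $\|\cdot\|$ for the operator norm. Let $Q=[-1,1]^p$ and $r=\delta/2$. The all-ones vector is $\mathbf 1$, and $[t]_L=\max\{-L,\min\{t,L\}\}$. Up to an additive constant, the ALE curve of feature $d$ for the model $f$ is
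$$g_d(t)=\int^t \mathbb E[\partial_df(X)\mid X_d=z]\,dz .$$

### 2.1 A Unified View: Local Designs with General Weights

Suppose that we evaluate $f$ at $m$ points $x+rU_j$, with $U_j\in Q$, and obtain responses $y_j$. Any linear slope estimator can be written as $(mr)^{-1}\sum_jW_jy_j$ with $W_j\in\mathbb R^p$. The points and weights may be random and mutually dependent, but they do not depend on the responses. Choosing $j$ uniformly at random gives a pair $(U,W)$.

**Definition 1 (Local design).** A local design $\xi$ is the law of a pair $(U,W)\in Q\times\mathbb R^p$ such that
$$\mathbb E|W|^2<\infty,\qquad \mathbb EW=0,\qquad \mathbb E[WU^\top]=I_p .$$
Its local slope and population main effect curves are
$$\beta(x)=\frac1r\,\mathbb E[Wf(x+rU)],\qquad g_d^\xi(t)=\int^t\mathbb E[\beta_d(X)\mid X_d=z]\,dz .$$

The two identities say that the estimator is unbiased for affine models. The curve $g^\xi_d$ is the fine-bin version of the population curve in [4]. In all our lower-bound examples the integrand is constant on the range considered, so the choice of bins plays no role.

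The working model of [4] adds independent errors of variance $\sigma^2$ to the evaluations. These errors contribute covariance $\sigma^2\Sigma/(mr^2)$ to the slope estimate, where $\Sigma=\mathbb E[WW^\top]$. The **D-efficiency** per evaluation is therefore
$$\eta(\xi)=(\det\Sigma)^{-1/p}.$$

Let $\Omega=\operatorname{Cov}(U)$. Since $\operatorname{Cov}(W,U)=I_p$, the matrix $\Omega$ is invertible, and $\Sigma-\Omega^{-1}=\operatorname{Cov}(W-\Omega^{-1}U)\succeq0$. Hence
$$\eta(\xi)\le \frac{\operatorname{tr}\Sigma^{-1}}p\le\frac{\operatorname{tr}\Omega}p\le1. \tag{1}$$
We call $\xi$ D-optimal if $\eta(\xi)=1$. Equality throughout (1) forces $\Sigma=\Omega=I_p$, so $U\in\{-1,1\}^p$ and $W=U$ almost surely. A2D2E is the case in which $U$ is uniform on the vertices. Orthogonal two-level fractional factorials are also D-optimal.

### 2.2 Frontier Designs

For $\alpha\in(0,\pi/2)$, write $s=\sin\alpha$, $c=\cos\alpha$ and $q=\tan\alpha$. Define
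$$R=\frac{\pi-\alpha-\frac\pi2s}{c},\qquad N=\frac\pi2+c-(\pi-\alpha)s,\qquad M=s+(\pi-\alpha)c,$$
and
$$\eta_\alpha=\frac{M}{R^3},\qquad \Phi_\alpha=\sqrt{\frac{Nq^3}{M}}. \tag{2}$$
Put $\lambda=q/R$ and $D(\theta)=1-c\cos\theta$. The map
$$u_\alpha(\theta)=\lambda\int_0^\theta\frac{c\cos t}{D(t)}\,dt
=\lambda\left[\frac2s\arctan\!\Big(\cot\frac\alpha2\,\tan\frac\theta2\Big)-\theta\right] \tag{3}$$
is an increasing bijection from $[-\pi/2,\pi/2]$ onto $[-1,1]$.

**Points and weights.** Let $\mu_\alpha$ be the measure with density $c/D^2$ on $(-\pi/2,\pi/2)$ and a unit atom at each endpoint. The design $\xi_\alpha$ draws $\Theta_1,\dots,\Theta_p$ independently from the normalization of $\mu_\alpha$ and sets
$$U_d=u_\alpha(\Theta_d),\qquad W_d=\frac{\sin\Theta_d}{\lambda c}.$$
The endpoint design $\xi_0$ draws the $U_d$ independently with density $\cos^2(\pi u/2)$ on $[-1,1]$ and sets $W_d=\pi\tan(\pi U_d/2)$. We put $\eta_0=\pi^{-2}$ and $\Phi_0=0$.

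**Aggregation and accumulation.** Only the local step of A2D2E changes.

> **Algorithm 1.** Input: model $f$, observations $x_i$, bins, width $\delta=2r$, parameter $\alpha$, even number $m$.
>
> 1. For each $x_i$, draw $m/2$ independent pairs $(U_j,W_j)$ from $\xi_\alpha$.
> 2. Set $\hat\beta_i=(mr)^{-1}\sum_jW_j\{f(x_i+rU_j)-f(x_i-rU_j)\}$.
> 3. For each feature $d$, average $\hat\beta_{i,d}$ within each bin, multiply by the bin width, accumulate, and centre.

The same $m$ evaluations serve all features, and $\mathbb E\hat\beta_i=\beta(x_i)$ for every even $m\ge2$.

## 3 Theoretical Results

We first define the bias that we study and relate it to main effect curves. We then bound it for D-optimal designs and minimize it at every efficiency level.

**Definition 2 (Spurious slope).** The spurious slope of a local design is
$$\Phi(\xi)=\sup\ \mathbb E[(v\cdot W)F(U)],$$
where the supremum is over unit vectors $v$ and 1-Lipschitz functions $F:\mathbb R^p\to\mathbb R$ such that $F(u+tv)=F(u)$ for all $u$ and $t$.

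Say that the data *lie on a segment* of length $\ell$ if $X=x^0+Tv$, where $T$ has a positive density on $[0,\ell]$ and $v$ is a unit vector with no zero coordinate. With $x^1=x^0+\ell v$, define
$$\mathcal E_\delta(f)=\sum_{d=1}^p\big[g_d^\xi(x_d^1)-g_d^\xi(x_d^0)\big]-\big[f(x^1)-f(x^0)\big].$$
For the true ALE curves of a $C^1$ model, this expression is zero.

**Theorem 1 (Error in the total effect).** *Fix a local design $\xi$ and $\ell,\epsilon>0$. All segments below have length $\ell$.*

*(a) For every segment, every $\delta>0$ and every 1-Lipschitz $f$,*
$$|\mathcal E_\delta(f)|\le\ell\,\Phi(\xi)+\delta p\|\Sigma\|^{1/2}.$$

*(b) For every $\delta>0$, there are a segment and a $C^\infty$, 1-Lipschitz $f$ with $\mathcal E_\delta(f)\ge\ell(\Phi(\xi)-\epsilon)$. This $f$ vanishes near the segment, so all its ALE curves are constant.*

*(c) For every sequence $\delta_n\to0$, there are a segment and a single 1-Lipschitz $f$, zero on the segment, with $\limsup_n\mathcal E_{\delta_n}(f)\ge\ell(\Phi(\xi)-\epsilon)$.*

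The proof is in Appendix B.1. The true change of a 1-Lipschitz model along the segment is at most $\ell$. Thus $\Phi(\xi)>1$ means that the design can report a trend larger than any such model has.

For $1\le k\le p$ with $k\equiv p\pmod 2$, let
$$F_k(x)=\frac1{\sqrt k}\Bigg(\sum_{j=(p-k)/2+1}^{(p+k)/2}x_{(j)}-\frac kp\sum_{d=1}^px_d\Bigg),$$
where the $x_{(j)}$ are the order statistics. This is a multiple of the difference between a trimmed mean and the mean. It is built from minima, maxima and linear maps, so it is a ReLU network. With $S_n$ a sum of $n$ independent fair signs, put
$$\vartheta_k=\frac{\mathbb P(|S_{p-1}|<k)-k/p}{\sqrt k}.$$

**Theorem 2 (D-optimal designs).** *Each $F_k$ is 1-Lipschitz, and the following hold.*

*(a) Every D-optimal local design satisfies $\Phi(\xi)\ge\sqrt p\,\max_k\vartheta_k$. This is at least $(0.68-o(1))p^{1/4}$ as $p\to\infty$.*

*(b) A2D2E satisfies $\Phi(\xi)\le(32p)^{1/4}$.*

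*(c) Let $f=F_k$ and $X=T\mathbf 1+\tau G$, where $T\sim\mathrm{Unif}[0,1]$ and $G\sim\mathrm{Unif}(Q)$ are independent and $0<\tau<1/2$. On $[\tau,1-\tau]$, every ALE curve is constant, while every A2D2E population curve is linear with slope at least*
$$\vartheta_k-4\sqrt{k/p}\;\tau/\delta .$$

The proof is in Appendix B.2. For $k\sim\sqrt p$ and $\tau\le\delta/10$, each slope in (c) is at least $(0.28-o(1))p^{-1/4}$. A symmetric 1-Lipschitz model cannot have true slopes above $p^{-1/2}$ on this range.

We now allow a loss of efficiency. Let
$$\Phi^{(p)}(\eta)=\inf\{\Phi(\xi):\ \xi\text{ is a local design in dimension }p,\ \eta(\xi)\ge\eta\}.$$
Lemma 1 below shows that $\alpha\mapsto\eta_\alpha$ is an increasing bijection from $(0,\pi/2)$ onto $(\pi^{-2},1)$. We may therefore define
$$\Phi^*(\eta)=0\quad\text{for }0<\eta\le\pi^{-2},\qquad\Phi^*(\eta_\alpha)=\Phi_\alpha .$$

**Theorem 3 (Exact frontier).**

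*(a) For every $p$ and every $\alpha\in[0,\pi/2)$, $\xi_\alpha$ is a local design with $\Sigma=\eta_\alpha^{-1}I_p$ and $\Phi(\xi_\alpha)\le\Phi_\alpha$.*

*(b) For every fixed $\eta\in(0,1)$,*
$$\lim_{p\to\infty}\Phi^{(p)}(\eta)=\Phi^*(\eta).$$

The lower bound assumes no independence, symmetry or least-squares form. Its proof (Appendix B.3) begins in one dimension. For any distribution of levels, we split the identity function into a part with a small, centred derivative and a part with small values. We then join these splittings into one Lipschitz model on $\mathbb R^p$, which chooses a splitting according to the distribution of the coordinates of its input. A design must recover linear functions, so it must respond to one of the two parts. Responding to the first creates spurious slope, and responding to the second requires large weights.

**Corollary 1 (The threshold $1/\pi^2$).** *In every dimension there is a local design with $\Phi=0$ and $\eta=\pi^{-2}$. Conversely, if local designs $\xi^{(p)}$ satisfy $\Phi(\xi^{(p)})\to0$ as $p\to\infty$, then $\limsup_p\eta(\xi^{(p)})\le\pi^{-2}$. At the other end of the frontier,*
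$$\Phi^*(\eta)\sim\frac{\pi}{4\sqrt{1-\eta}}\qquad(\eta\to1).$$

The same frontier holds for A-efficiency $p/\operatorname{tr}\Sigma$ and E-efficiency $1/\|\Sigma\|$. Both are at most $\eta(\xi)$, and all three agree for $\xi_\alpha$.

## 4 Case Studies

The numbers in this section are evaluations of the formulas above.

**Case study on the median.** Take $p=3$, the data of Theorem 2(c), and
$$f(x)=\operatorname{median}(x)-\tfrac54\operatorname{mean}(x)=F_1(x)-\tfrac14\operatorname{mean}(x).$$
On $[\tau,1-\tau]$, all three ALE curves have slope $-1/12$. Since $\vartheta_1=1/6$, all three A2D2E curves have slope at least $1/12-4\tau/(\sqrt3\,\delta)$. For $\tau\le\delta/30$, A2D2E therefore gives every feature the wrong sign.

The design $\xi_0$ gives exactly $-1/12$ on this interval, for every $\tau$ and $\delta$. Indeed, its three slopes for $F_1$ are equal by symmetry, and they sum to zero because $\Phi(\xi_0)=0$.

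**Sensitivity to $\alpha$.** As efficiency increases, the optimal design moves its mass to the two levels used by A2D2E.

| $\alpha$ | $0$ | $\pi/12$ | $\pi/6$ | $\pi/4$ | $\pi/3$ | $5\pi/12$ | $\to\pi/2$ |
|---|---|---|---|---|---|---|---|
| Efficiency $\eta_\alpha$ | 0.101 | 0.181 | 0.292 | 0.434 | 0.605 | 0.796 | 1 |
| Spurious slope $\Phi_\alpha$ | 0 | 0.106 | 0.280 | 0.508 | 0.835 | 1.465 | $\infty$ |
| $\mathbb P(U_d=\pm1)$ | 0 | 0.006 | 0.045 | 0.149 | 0.339 | 0.626 | 1 |

**Limitations.** The frontier is exact only in the limit $p\to\infty$. For example, the two-point design in dimension one has $\eta=1$ and $\Phi=0$. The lower bounds do not cover nonlinear estimators, or designs adapted to the observation or to the direction of dependence. The upper bound controls the total effect, and it does not give uniform accuracy of each separate curve. Our results are compatible with the consistency theorem of [4] for a fixed smooth model.

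As in [4], efficiency refers to evaluation noise. Drawing the points at random adds further variance. For 1-Lipschitz $f$, this is at most $2p/(m\eta_\alpha)$ per coordinate of $\hat\beta_i$, because $|f(x+rU)-f(x-rU)|\le2r\sqrt p$. Unlike the noise variance, this bound does not grow as $\delta\to0$.

## 5 Conclusion

For Lipschitz models with strongly correlated features, D-optimality has a cost that the local linear model does not reveal. Among the local designs of Definition 1, full efficiency forces a spurious slope of order at least $p^{1/4}$. Any fixed loss of efficiency permits a bound independent of dimension, and (2) gives the best such bound. The spurious slope can be removed in all dimensions at efficiency $1/\pi^2$, and at no higher efficiency. The frontier at fixed $p$, and the gain available to designs that learn the geometry of the data, remain open.

## Appendix A: Review of Related Slope Estimation Literature

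Balancing variance against misspecification in a design goes back to Box and Draper [2] and Huber [11]. Random sign perturbations, which sample the A2D2E design, are standard in simultaneous perturbation methods [19]. Lam et al. [13] study minimax finite differences, and Ma and Huang [16] study minimum-variance perturbations, both for smooth functions. Estimators based on randomized smoothing [6, 15, 17] have an exact gradient as their mean, so they have no spurious slope.

The Fisher information bound of [10] applies when the weights are the score of the sampling density. It does not give the converse in Corollary 1, where the weights are arbitrary and the bound fails for $p=1$. An analogous high-dimensional effect is the asymptotic sharpness of Cheeger's inequality for balls, discussed in [18].

Least-squares slopes on the vertices of a cube are rescaled Banzhaf values [8], whose sum is of order $\sqrt p$ for the majority game [5]. It is also classical that a nonconvex Lipschitz function of $p$ signs can fluctuate on the scale $p^{1/4}$ [14]. Theorem 2 adapts these phenomena to main effects. The requirement that effects add up along a line is the completeness property of integrated gradients [20]. Identity (6) below is a weighted integration by parts of the kind used in [3].

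## Appendix B: Technical Results

### B.1 Proof of Theorem 1

On a segment, each $X_d$ determines $X$. A change of variables gives
$$\sum_d\big[g_d^\xi(x^1_d)-g_d^\xi(x^0_d)\big]=\int_0^\ell v\cdot\beta(x^0+tv)\,dt. \tag{4}$$
Let $P$ be the orthogonal projection onto $v^\perp$.

**Part (a).** Define
$$\bar f(y)=\frac1\ell\int_0^\ell f(x^0+tv+y)\,dt,\qquad h=\frac{f(x^1)-f(x^0)}\ell .$$
The function $\bar f$ is 1-Lipschitz. Its derivative $\partial_v\bar f(y)=[f(x^1+y)-f(x^0+y)]/\ell$ differs from $h$ by at most $2|y|/\ell$. Integrating from $Py$ to $y$ gives
$$|\bar f(y)-\bar f(Py)-h\,v\cdot y|\le2|y|^2/\ell .$$
The right side of (4) equals $(\ell/r)\,\mathbb E[(v\cdot W)\bar f(rU)]$. The linear term contributes $\ell h$. The term $\bar f(rPU)$ contributes at most $\ell\Phi(\xi)$ in absolute value, by Definition 2. The remainder contributes at most $2rp\,\mathbb E|v\cdot W|\le\delta p\|\Sigma\|^{1/2}$.

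**Part (b).** Choose $(v,F)$ in Definition 2 with value above $\Phi(\xi)-\epsilon$. Since $\mathbb EW=0$, we may assume $F(0)=0$. Make three changes:

1. Rotate the pair slightly, so that $v$ has no zero coordinate.
2. Replace $F(u)$ with $F\big((1-2\kappa/|Pu|)_+Pu\big)$ for a small $\kappa>0$. The inner map is 1-Lipschitz.
3. Convolve with a smooth probability density supported in the ball of radius $\kappa$.

The new pair is admissible, and $F$ is smooth and zero on $\{|Pu|\le\kappa\}$. The changes in $v$ and in $F|_Q$ can be made uniformly small, so the value remains above $\Phi(\xi)-\epsilon$. Take $x^0=0$ and $f(x)=rF(x/r)$. Then $\beta(tv)=\mathbb E[WF(U)]$ for every $t$, and (4) proves the claim.

**Part (c).** Clip the function $F$ from (b) between $\pm(2\sqrt p-|Pu|)_+$. It remains admissible, and it is unchanged on $Q$ because $|F(u)|\le|Pu|$. It is now bounded by $\sqrt p$ and supported in $\{\kappa\le|Pu|\le2\sqrt p\}$.

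Choose a subsequence $r_j$ of $\delta_n/2$ with $r_{j+1}/r_j<\kappa/(2\sqrt p)$ and $r_{j+1}/r_j\to0$. The terms of $f(x)=\sum_jr_jF(x/r_j)$ have disjoint supports, so $f$ is 1-Lipschitz. It is invariant along $v$ and zero on $\mathbb Rv$. On $r_jQ$ the terms with smaller index vanish, and hence
$$\sup_{u\in Q}|f(r_ju)/r_j-F(u)|\le\sqrt p\,r_{j+1}/r_j\to0 .$$
Now apply (4). ∎

### B.2 Proof of Theorem 2

The function $F_k$ is continuous, piecewise linear, positively homogeneous and invariant along $\mathbf 1$. Where the coordinates are distinct, its gradient is $k^{-1/2}(\mathbf 1_J-\frac kp\mathbf 1)$, with $J$ the set of indices of the middle $k$ coordinates. This vector has squared norm $1-k/p$, so $F_k$ is 1-Lipschitz.

At a vertex with coordinate sum $S$, the middle $k$ coordinates sum to $[S]_k$. If $S'\equiv k-1\pmod2$, then $[S'+1]_k-[S'-1]_k$ equals 2 when $|S'|<k$ and equals 0 otherwise. For a uniform vertex $\varepsilon$, it follows that
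$$\mathbb E[\varepsilon_dF_k(\varepsilon)]=\vartheta_k. \tag{5}$$

**Part (a).** A D-optimal design has $W=U\in\{-1,1\}^p$. Draw $\varepsilon$ independently of $U$. In Definition 2 take $v=\varepsilon/\sqrt p$ and $F(u)=F_k(\varepsilon_1u_1,\dots,\varepsilon_pu_p)$. The vector $(\varepsilon_dU_d)_d$ is a uniform vertex, so by (5) the average value of these pairs is $\sqrt p\,\vartheta_k$. For $k\sim\sqrt p$, the central limit theorem gives
$$p^{1/4}\vartheta_k\to\mathbb P(|\mathcal N(0,1)|<1)>0.68 .$$

**Part (b).** Let $F$ be 1-Lipschitz, and let $m_F$ be a median of $F(U)$. Let $H$ be the Hamming distance from $U$ to the set of vertices at which $F\le m_F$. Then $(F(U)-m_F)_+^2\le4H$.

The Efron–Stein inequality gives $\operatorname{Var}H\le p/4$. Since $\mathbb P(H=0)\ge1/2$, we have $(\mathbb EH)^2/2\le p/4$. The lower tail is treated in the same way, so
$$\mathbb E(F(U)-m_F)^2\le8\sqrt{p/2}=\sqrt{32p}.$$
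The variable $v\cdot U$ has mean 0 and variance 1, and the Cauchy–Schwarz inequality proves the claim.

**Part (c).** For $z\in(\tau,1-\tau)$, the density of $X_d$ at $z$ given $G$ equals 1. Conditioning on $X_d=z$ therefore leaves the law of $G$ unchanged. The ALE slope is $\mathbb E\,\partial_dF_k(G)$, which is zero because $\mathbb P(d\in J)=k/p$.

The A2D2E slope is $\mathbb E[\varepsilon_dF_k(\varepsilon+\tau G/r)]$. It does not depend on $z$ or $d$, so it equals
$$\frac1p\,\mathbb E\big[(\mathbf 1\cdot\varepsilon)F_k(\varepsilon+\tau G/r)\big].$$
Now use (5), together with $|F_k(x+y)-F_k(x)|\le2\sqrt k\max_d|y_d|$ and $\mathbb E|\mathbf 1\cdot\varepsilon|\le\sqrt p$. ∎

### B.3 Proof of Theorem 3

#### Step 1: The curve

Define
$$a_\alpha=\sqrt{\frac N{Mq}},\qquad b_\alpha=\frac1{\sqrt{MR}} .$$

**Lemma 1.** *The functions $R,N,M$ are positive, and $M=R+Nq$. The map $\alpha\mapsto\eta_\alpha$ increases strictly from $\pi^{-2}$ to 1. For all $\alpha,\alpha'\in(0,\pi/2)$,*
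$$b_\alpha>\frac1\pi,\qquad a_\alpha\Phi_\alpha+\frac{b_\alpha}{\sqrt{\eta_\alpha}}=1,\qquad a_\alpha^2q(\alpha')^2+b_\alpha^2R(\alpha')^2\ge1 .$$

*Proof.* Substitution gives $M=R+Nq$. Differentiation in $\alpha$ gives
$$N'=-(\pi-\alpha)c,\qquad M'=-(\pi-\alpha)s,\qquad R'=-N/c^2 .$$
Thus $N$ decreases to $0$, while $M$ and $R$ both decrease from $\pi$ to $1$. This proves positivity, the limits of $\eta_\alpha$, and $b_\alpha>1/\pi$.

Next, $N=\int_\alpha^{\pi/2}(\pi-t)\cos t\,dt\ge\frac\pi2(1-s)\ge\frac\pi4c^2$. Since $M\ge R$,
$$M(\log\eta_\alpha)'=\frac{3NM}{c^2R}-(\pi-\alpha)s\ge\frac{3\pi}4-(\pi-\alpha)s>0 .$$
For the last inequality, use $s\le1/\sqrt2$ when $\alpha\le\pi/4$, and $\pi-\alpha<3\pi/4$ otherwise.

The two terms in the stated identity are $Nq/M$ and $R/M$, which sum to 1. Finally, hold $a=a_\alpha$ and $b=b_\alpha$ fixed and vary $\alpha'$. Since $dR/dq=-N$,
$$\frac d{dq}(a^2q^2+b^2R^2)=2qb^2\Big(\frac{a^2}{b^2}-\frac{RN}q\Big).$$
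The function $RN/q$ decreases strictly and equals $a^2/b^2$ at $\alpha'=\alpha$. The minimum is therefore attained there, and its value is $(Nq+R)/M=1$. ∎

#### Step 2: The upper bound

Let $\alpha>0$. We first treat one coordinate and omit its index. Note that $D(\pm\pi/2)=1$.

Since $(\sin\theta/D)'=(\cos\theta-c)/D^2$, the density of $\mu_\alpha$ contributes $2c$ to $\int(\cos\theta-c)\,d\mu_\alpha$. The atoms contribute $-2c$. Hence $\mathbb E\cos\Theta=c$ and $\mathbb ED(\Theta)=s^2$.

By (3), $\int_{-\pi/2}^{\pi/2}d\theta/D=2(\pi-\alpha)/s$. Therefore
$$\int D\,d\mu_\alpha=\frac{2M}s,\qquad\int D^2\,d\mu_\alpha=\pi c+2 .$$
The total mass of $\mu_\alpha$ is thus $2M/s^3$, and
$$\operatorname{Var}D(\Theta)=\frac{s^3(1+\pi c/2)}M-s^4=\frac{s^3cN}M .$$
Set $\omega=\cos\Theta/c$. It follows that
$$\mathbb E\omega=1,\qquad\operatorname{Var}\omega=\frac{Nq^3}M=\Phi_\alpha^2,\qquad
\mathbb EW^2=\frac{q^2-\Phi_\alpha^2}{\lambda^2}=\frac{R^3}M=\frac1{\eta_\alpha}.$$

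Now let $h\in C^1[-1,1]$. Using $(1/D)'=-c\sin\theta/D^2$ and (3), integration by parts gives
$$\int_{-\pi/2}^{\pi/2}\sin\theta\;h(u_\alpha)\frac{c\,d\theta}{D^2}
=h(-1)-h(1)+\lambda\int_{-\pi/2}^{\pi/2}\cos\theta\;h'(u_\alpha)\frac{c\,d\theta}{D^2}.$$
The atoms cancel the boundary terms, and $\cos\theta$ vanishes at them. Thus
$$\mathbb E[Wh(U)]=\mathbb E[\omega h'(U)]. \tag{6}$$
For $\alpha=0$, direct integration by parts gives (6) with $\omega=1$, and $\mathbb EW^2=\pi^2\int_{-1}^1\sin^2(\pi u/2)\,du=\pi^2$.

Taking $h=1$ and $h(u)=u$ in (6), and using independence of the coordinates, shows that $\xi_\alpha$ is a local design with $\Sigma=\eta_\alpha^{-1}I_p$.

Let $(v,F)$ be admissible in Definition 2. By convolution we may assume that $F$ is smooth. Since $v\cdot\nabla F=0$ and $|\nabla F|\le1$, applying (6) in each coordinate gives
$$\mathbb E[(v\cdot W)F(U)]=\mathbb E\sum_dv_d(\omega_d-1)\partial_dF(U)
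\le\Big(\sum_dv_d^2\operatorname{Var}\omega_d\Big)^{1/2}=\Phi_\alpha .$$
This proves (a), the upper bound in (b), and all of (b) for $\eta\le\pi^{-2}$.

#### Step 3: A splitting for every distribution of levels

From now on, fix $\alpha_*\in(0,\pi/2)$ and write $\eta=\eta_{\alpha_*}$, $a=a_{\alpha_*}$ and $b=b_{\alpha_*}$.

**Lemma 2.** *For every probability measure $\nu$ on $[-1,1]$, there are $\varphi,\psi\in C^1[-1,1]$ with $\varphi(t)+\psi(t)=t$ and*
$$\int\varphi'\,d\nu=0,\qquad\int(\varphi')^2\,d\nu\le a^2,\qquad\int\psi^2\,d\nu\le b^2 .$$

*Proof.* Let $\alpha\in(0,\pi/2)$ vary. Put $\theta_\alpha=u_\alpha^{-1}$ and $B_\alpha=\lambda\sin\theta_\alpha$. By (3),
$$B_\alpha'=c^{-1}-\cos\theta_\alpha ,$$
so $B_\alpha\in C^1[-1,1]$. Define
$$\bar c=\int\cos\theta_\alpha\,d\nu,\qquad\psi_\alpha=\frac{B_\alpha}{c^{-1}-\bar c},\qquad\varphi_\alpha(t)=t-\psi_\alpha(t).$$
Then $\varphi_\alpha'=(\cos\theta_\alpha-\bar c)/(c^{-1}-\bar c)$ has $\nu$-mean zero.

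Let $x(\alpha)$ and $y(\alpha)$ be the $L^2(\nu)$ norms of $\varphi_\alpha'$ and $\psi_\alpha$. They are continuous in $\alpha$, because $\theta_\alpha(t)$ is jointly continuous. Moreover,
$$q^2x(\alpha)^2+R^2y(\alpha)^2=\frac{q^2(1-\bar c^2)}{(c^{-1}-\bar c)^2}\le1, \tag{7}$$
since $(c^{-1}-\bar c)^2-q^2(1-\bar c^2)=(1-\bar c/c)^2$.

If $x(\alpha)=a$ for some $\alpha$, then (7) and the last inequality of Lemma 1 give $y(\alpha)\le b$, as required.

Otherwise, note that $x(\alpha)\le1/q\to0$ as $\alpha\to\pi/2$. By continuity, $x(\alpha)<a$ for every $\alpha$. As $\alpha\to0$, we have $y(\alpha)\le1/R\to1/\pi<b$. Any sufficiently small $\alpha$ then works. ∎

#### Step 4: A finite family of splittings

Fix $\gamma\in(0,1)$. For $\varphi,\psi\in C_c^\infty(\mathbb R)$ and a finite measure $\nu$ on $\mathbb R$, consider the defect
$$\max\Big\{\Big|\int\varphi'\,d\nu\Big|,\ \int(\varphi')^2\,d\nu-a^2,\ \int\psi^2\,d\nu-b^2\Big\}.$$
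By Lemma 2 and approximation in $C^1[-1,1]$, each probability measure on $[-1,1]$ has such a pair with defect below $\gamma$ and with $\varphi(t)+\psi(t)=t$ on $[-1,1]$.

The defect is weakly continuous in $\nu$, and the probability measures on $[-1,1]$ form a weakly compact set. Hence finitely many pairs $(\varphi_j,\psi_j)$ suffice for all of them. Denote their defects by $\mathcal D_j(\nu)$. For any finite measure $\nu$, set
$$\chi_j(\nu)=\frac{(2\gamma-\mathcal D_j(\nu))_+}{\max\{\gamma,\ \sum_i(2\gamma-\mathcal D_i(\nu))_+\}} .$$

Below, $C$ denotes constants that depend only on $\alpha_*$ and $\gamma$. The weights have three properties.

- **(P1)** They are nonnegative and sum to at most 1. They sum to 1 for every probability measure on $[-1,1]$.
- **(P2)** If $\chi_j(\nu)>0$, then $\mathcal D_j(\nu)<2\gamma$.
- **(P3)** $|\chi_j(\nu)-\chi_j(\nu')|\le C\sum_{h\in\mathcal H}|\int h\,d(\nu-\nu')|$, where $\mathcal H$ is the finite set of all the functions $\varphi_i'$, $(\varphi_i')^2$ and $\psi_i^2$.

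#### Step 5: A random direction

Let $\xi$ be any local design in dimension $p$ with $\eta(\xi)\ge\eta$. Put
$$V=\frac{1+\gamma}\eta,\qquad A=(\Sigma+\gamma I)^{-1},\qquad\Gamma=\frac A{\operatorname{tr}A}.$$
By (1) and the arithmetic–geometric mean inequality, $\det(I+\gamma\Sigma^{-1})^{1/p}\le1+\gamma$. Hence $\operatorname{tr}A\ge p(\det A)^{1/p}\ge p/V$. Also $\|A\|\le1/\gamma$, $\operatorname{tr}(A\Sigma)\le p$ and $A\Sigma A\preceq A$. Therefore
$$\operatorname{tr}\Gamma=1,\qquad\|\Gamma\|\le\frac V{\gamma p},\qquad\operatorname{tr}(\Gamma\Sigma)\le V,\qquad\Gamma\Sigma\Gamma\preceq\frac Vp\,\Gamma. \tag{8}$$

Draw $\zeta\sim\mathcal N(0,\Gamma)$ independently of $(U,W)$, and let $\rho=(\sum_d\zeta_d^4)^{1/2}$. Write $\|\cdot\|_n$ for the $L^n$ norm over $\zeta$. For $2\le n\le8$, Minkowski's inequality and (8) give
$$\big\||\zeta|\big\|_n\le C,\qquad\|\rho\|_n\le Cp^{-1/2}. \tag{9}$$
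For a deterministic $w\in Q$ and the same $n$,
$$\|\zeta\cdot w\|_2^2\le\frac V\gamma,\qquad\|\zeta\cdot w\|_n\le C,\qquad
\operatorname{Var}\Big(\sum_dw_d\zeta_d^2\Big)\le2\operatorname{tr}\Gamma^2\le\frac Cp. \tag{10}$$

#### Step 6: The model

For $u\in\mathbb R^p$, let $\nu_u$ be the measure with mass $\zeta_d^2$ at $u_d$ for each $d$. Let $\bar\nu_u$ be its mean, which has mass $\Gamma_{dd}$ at $u_d$. With $L=p^{1/4}$, define
$$Y_j(u)=\sum_d\zeta_d\varphi_j(u_d),\qquad\tilde F(u)=\sum_j\chi_j(\nu_u)\,[Y_j(u)]_L .$$

By (P3) and the Cauchy–Schwarz inequality, $u\mapsto\chi_j(\nu_u)$ is $C\rho$-Lipschitz. Where this weight is positive, (P2) gives
$$|\nabla Y_j(u)|^2=\int(\varphi_j')^2\,d\nu_u\le a^2+2\gamma .$$
The product rule, applied almost everywhere, and (P1) show that $\tilde F$ has Lipschitz constant at most
$$\Lambda=\sqrt{a^2+2\gamma}+CL\rho .$$

Now put
$$t=\frac{\zeta\cdot u}{|\zeta|^2},\qquad u'=u-t\zeta,\qquad F_\zeta(u)=\tilde F(u').$$
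The function $F_\zeta$ is $\Lambda$-Lipschitz and invariant along $\zeta$. Applying Definition 2 for each $\zeta$, and then (9), gives
$$\mathbb E[(\zeta\cdot W)F_\zeta(U)]\le\Phi(\xi)\,\mathbb E[|\zeta|\Lambda]
\le\Phi(\xi)\big(\sqrt{a^2+2\gamma}+Cp^{-1/4}\big). \tag{11}$$

#### Step 7: Comparison with a linear function

Fix $u\in Q$. The weights $\bar\chi_j=\chi_j(\bar\nu_u)$ do not depend on $\zeta$, and they sum to 1. Define $e(u)\in\mathbb R^p$ by $e_d(u)=\sum_j\bar\chi_j\psi_j(u_d)$. Jensen's inequality and (P2) give
$$\sum_d\Gamma_{dd}\,e_d(u)^2\le b^2+2\gamma. \tag{12}$$
Since $\varphi_j+\psi_j$ is the identity on $[-1,1]$,
$$\zeta\cdot u=F_\zeta(u)+\zeta\cdot e(u)+\Delta(u),\qquad\Delta(u)=\sum_j\bar\chi_jY_j(u)-F_\zeta(u). \tag{13}$$
We claim that, uniformly in $u\in Q$,
$$\|\Delta(u)\|_2\le4\sqrt{\gamma V}+Cp^{-1/4}. \tag{14}$$

Let $E=\{|\zeta|^2\ge1/2\}$. By (10), $\mathbb P(E^c)\le C/p$ and $\|Y_j(u)\|_4\le C$. Since $|F_\zeta|\le L$, Hölder's inequality gives $\|\Delta(u)\mathbf 1_{E^c}\|_2\le Cp^{-1/4}$.

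On $E$, both $|t|$ and $|u-u'|$ are at most $2|\zeta\cdot u|$. Write $\chi_j'=\chi_j(\nu_{u'})$ and decompose
$$\Delta(u)=\underbrace{\sum_j(\bar\chi_j-\chi_j')Y_j(u)}_{\text{Term 1}}
+\underbrace{\sum_j\chi_j'\big(Y_j(u)-[Y_j(u)]_L\big)}_{\text{Term 2}}
+\underbrace{\sum_j\chi_j'\big([Y_j(u)]_L-[Y_j(u')]_L\big)}_{\text{Term 3}} .$$

*Term 1: change of weights.* By (P3) and (10), $\|\bar\chi_j-\chi_j(\nu_u)\|_2\le Cp^{-1/2}$. On $E$ we also have $|\chi_j(\nu_u)-\chi_j'|\le C\rho|\zeta\cdot u|$. Hence $\|(\bar\chi_j-\chi_j')\mathbf 1_E\|_2\le Cp^{-1/2}$. This variable is bounded by 1, so its $L^4$ norm is at most $Cp^{-1/4}$. By Hölder's inequality, Term 1 has $L^2$ norm at most $Cp^{-1/4}$ on $E$.

*Term 2: clipping.* Since $|y-[y]_L|\le y^2/L$, this term has $L^2$ norm at most $C/L=Cp^{-1/4}$.

*Term 3: projection.* A Taylor expansion at $u'$ gives
$$\Big|Y_j(u)-Y_j(u')-t\int\varphi_j'\,d\nu_{u'}\Big|\le Ct^2\sum_d|\zeta_d|^3\le Ct^2|\zeta|\rho .$$
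If $\chi'_j>0$, the integral is at most $2\gamma$ in absolute value, by (P2). On $E$, Term 3 is therefore bounded in absolute value by
$$4\gamma|\zeta\cdot u|+C(\zeta\cdot u)^2|\zeta|\rho .$$
By (9) and (10), this has $L^2$ norm at most $4\sqrt{\gamma V}+Cp^{-1/2}$. This proves (14).

#### Step 8: The lower bound

Definition 1 gives $\mathbb E[(\zeta\cdot W)(\zeta\cdot U)]=\mathbb E|\zeta|^2=1$. Substitute (13) for $\zeta\cdot U$. The first resulting term is bounded in (11).

For the second term, independence, the Cauchy–Schwarz inequality, (8) and (12) give
$$\begin{aligned}
\mathbb E[(\zeta\cdot W)(\zeta\cdot e(U))]&=\mathbb E\sum_d(\Gamma W)_d\,e_d(U)\\
&\le\Big(\sum_d\frac{(\Gamma\Sigma\Gamma)_{dd}}{\Gamma_{dd}}\Big)^{1/2}\sqrt{b^2+2\gamma}
\le\sqrt{V(b^2+2\gamma)} .
\end{aligned}$$

For the third term, use (14) and $\mathbb E(\zeta\cdot W)^2=\operatorname{tr}(\Gamma\Sigma)\le V$. Altogether,
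$$1\le\Phi(\xi)\big(\sqrt{a^2+2\gamma}+Cp^{-1/4}\big)+\sqrt{V(b^2+2\gamma)}+4V\sqrt\gamma+Cp^{-1/4}.$$
The constants do not depend on $\xi$ or $p$. Take the infimum over $\xi$, let $p\to\infty$, and then let $\gamma\to0$. By Lemma 1,
$$\liminf_{p\to\infty}\Phi^{(p)}(\eta)\ge\frac{1-b/\sqrt\eta}a=\Phi_{\alpha_*}.$$
Together with Step 2, this proves (b). ∎

### B.4 Proof of Corollary 1

The design $\xi_0$ proves the first statement. If $\eta(\xi^{(p)})\ge\eta$ along a subsequence for some $\eta\in(\pi^{-2},1)$, then Theorem 3 gives $\liminf\Phi(\xi^{(p)})\ge\Phi^*(\eta)>0$ along it. This proves the converse.

Finally, let $\alpha=\pi/2-h$ with $h\to0$. Then
$$R=1+\frac{\pi h}4+O(h^2),\qquad M=1+\frac{\pi h}2+O(h^2),\qquad N\sim\frac{\pi h^2}4,\qquad q\sim\frac1h .$$
By (2), $1-\eta_\alpha\sim\pi h/4$ and $\Phi_\alpha^2\sim\pi/(4h)$. Hence $(1-\eta_\alpha)\Phi_\alpha^2\to\pi^2/16$. ∎
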